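# On the weakest condition for bounded level sets in solvable $P_0$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how far the bounded level set property of the penalized generalized Fischer-Burmeister functions can be improved by changing the NCP-function. That property holds under a growth condition of Chen, Chen and Kanzow, called Condition A, and J.-S. Chen suggested that no weaker assumption will do. We prove this for each solvable nonlinear complementarity problem with a continuous $P_0$-function. If any continuous NCP-function gives bounded level sets, even one designed for the given problem, then Condition A holds. A corresponding result is proved for solvable variational inequalities with a continuous Cartesian $P_0$-function on a product of closed convex sets. Without the $P_0$-property the suggestion fails. We construct solvable quadratic problems in $2\ell+2$ variables for which a family of polynomial penalties gives bounded level sets exactly when its exponent exceeds $2^\ell$.

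**Key words.** NCP-function, merit function, bounded level sets, $P_0$-function, penalized Fischer-Burmeister function, variational inequality.

## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

An NCP-function is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $N:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$. Each such function turns (1) into the problem of minimizing the merit function

$$\Psi_\phi(x):=\frac12\sum_{i=1}^n\phi(x_i,F_i(x))^2. \tag{2}$$

One wants all level sets $\{x\mid\Psi_\phi(x)\le\gamma\}$ to be bounded, so that a descent method has accumulation points wherever it is started.

The Fischer-Burmeister function can lack this property even for strictly feasible monotone problems. Several remedies have been proposed [1, 8, 13]. J.-S. Chen [2] carried them over to $\phi_p(a,b):=\|(a,b)\|_p-(a+b)$ and studied, for $\alpha>0$, the functions

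$$\begin{aligned}
\phi_1(a,b)&:=\phi_p(a,b)-\alpha a_+b_+,\\
\phi_3(a,b)&:=\sqrt{\phi_p(a,b)^2+\alpha(a_+b_+)^2},\\
\phi_4(a,b)&:=\sqrt{\phi_p(a,b)^2+\alpha[(ab)_+]^2}.
\end{aligned} \tag{3}$$

(We keep the labels of [2]. Its remaining function $\phi_p-\alpha(ab)_+$ vanishes at $a=b=-(2+2^{1/p})/\alpha$, so it is not an NCP-function and is left out.) By [2, Prop. 4.1], these functions give bounded level sets under the following condition from [1].

**Condition A** If $\|x^k\|\to\infty$ while $(-x^k)_+$ and $(-F(x^k))_+$ stay bounded, then $\max_i\,(x_i^k)_+(F_i(x^k))_+\to\infty$.

Condition A covers $R_0$-functions and strictly feasible monotone problems, and it is remarked in [2, Sec. 4] that it "may be the weakest assumption" for bounded level sets. Later work gave sufficient conditions for second-order and symmetric cones [3, 10]. Necessary conditions are known for particular merit functions of linear problems [14]. We know of no earlier result showing that Condition A is necessary when the problem is nonlinear and the NCP-function is arbitrary.

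There is reason to doubt that it should be. An NCP-function may grow arbitrarily fast away from $N$, so that its sublevel sets are much thinner than those of (3). Our main result says that on solvable $P_0$ problems this freedom gains nothing. More specifically, we prove the following.

1. For any continuous $F$, some continuous NCP-function gives bounded level sets if and only if $F$ satisfies a condition on exact complementarity, Condition B below (Prop. 3.1).
2. If $F$ is a continuous $P_0$-function and (1) is solvable, then Conditions A and B are equivalent (Prop. 4.2). On each such problem, either the functions (3) give bounded level sets or no continuous NCP-function does. The competing function need not be differentiable or satisfy any sign or growth condition.
3. For solvable variational inequalities with a continuous Cartesian $P_0$-function on a product of closed convex sets, an explicit penalized natural residual is optimal in the same sense (Prop. 4.1). This includes box constraints and products of second-order or semidefinite cones.
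4. Neither solvability nor the $P_0$-property can be dropped from item 2. For quadratic mappings, the penalty exponent that is needed can be exponential in the dimension (Prop. 5.1).

Our starting point is the stability theory of $P_0$ problems due to Facchinei [4], Facchinei and Kanzow [5], Gowda and Sznajder [7], and Ravindran and Gowda [12]; see also [6, Sec. 3.6]. Lemma 3.1 is a version of their perturbation argument. We also use a continuation argument of the kind found in Kojima, Megiddo and Noma [9], where the required boundedness is assumed. The new step is an induction that derives this boundedness from Condition B by releasing the complementarity constraints one at a time.

Sec. 2 fixes the setting. Sec. 3 introduces Condition B and carries out the induction. Sec. 4 proves the main results, and Sec. 5 contains the examples.

In what follows, $\|\cdot\|$ is the Euclidean norm, $z_+:=\max\{z,0\}$ is taken componentwise, and $p>1$ is any real number.

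## 2 Preliminaries

The proofs are no longer for variational inequalities than for the NCP, so we work in that setting. Write $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}$, and let $x_i$ and $F_i(x)$ denote the blocks of $x$ and $F(x)$. Let $K=K_1\times\cdots\times K_m$, where each $K_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex. The problem is to find

$$x\in K\quad\text{with}\quad\langle F(x),z-x\rangle\ge0\quad\text{for all }z\in K. \tag{4}$$

With $\Pi_i$ the projection onto $K_i$, put

$$\mu_i(a,b):=a-\Pi_i(a-b),\qquad N_i:=\{(a,b)\mid\mu_i(a,b)=0\},$$

and

$$r_i(x):=\mu_i(x_i,F_i(x)),\qquad s_i(x):=x_i+F_i(x).$$

Then $x$ solves (4) if and only if $r_i(x)=0$ for all $i$. The NCP is the case $m=n$, $K_i=\mathbb R_+$, in which $\mu_i(a,b)=\min\{a,b\}$ and $N_i=N$.

The mapping $F$ is a *Cartesian $P_0$-function* if for all $x\ne x'$ in $\mathbb R^n$ there is a block $i$ with

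$$x_i\ne x_i'\quad\text{and}\quad\langle x_i-x_i',F_i(x)-F_i(x')\rangle\ge0.$$

For blocks of dimension one, this is the usual notion of a $P_0$-function. We use it in the following form: for every $\delta>0$,

$$\langle x_i-x_i',F_i(x)-F_i(x')\rangle+\delta\|x_i-x_i'\|^2\le0\ \text{ for all }i\quad\Longrightarrow\quad x=x'. \tag{5}$$

Next, we describe the merit functions with which (3) will be compared. Call $\theta:\mathbb R^n\times\mathbb R^n\to\mathbb R$ *neutral* if it is bounded on bounded sets and $\theta(x,y)$ does not change when a pair $(x_i,y_i)\in N_i$ is replaced by another pair in $N_i$. We then call $\Theta(x):=\theta(x,F(x))$ a *neutral merit function*.

For the NCP, this class contains (2) for every continuous NCP-function $\phi$. One may also use a different NCP-function in each coordinate, or another norm. The class further contains the implicit Lagrangian [11] and the functions of the form $\psi_0(\langle x,y\rangle)+\sum_i\psi_i(x_i,y_i)$ considered in [8].

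We close the section with two elementary facts.

**Property 2.1** *Let $\phi\in\{\phi_1,\phi_3,\phi_4\}$. Then $|\phi(a,b)|\ge(-\min\{a,b\})_+$ and $|\phi(a,b)|\ge\min\{\alpha,\sqrt\alpha\}\,a_+b_+$.*

**Proof.** Since $\|(a,b)\|_p\ge\max\{a,b\}$, we have $\phi_p(a,b)\ge-\min\{a,b\}$. Since $\phi_p\le0$ on $\mathbb R^2_+$, we have $|\phi_1|=|\phi_p|+\alpha a_+b_+$. Both bounds now follow from (3). $\square$

**Property 2.2** *Let $a,b,\bar a,\bar b\in\mathbb R^{n_i}$. Put $r=\mu_i(a,b)$, $s=a+b$, $\bar r=\mu_i(\bar a,\bar b)$ and $\bar s=\bar a+\bar b$. Then*

(a) $\langle a-\bar a,b-\bar b\rangle=\langle a-\bar a,s-\bar s\rangle-\|a-\bar a\|^2$.

(b) $\langle a-\bar a,b-\bar b\rangle\le\langle r-\bar r,s-\bar s\rangle-\|r-\bar r\|^2$.

(c) *If $s=\bar s$ or $r=\bar r$, then $\langle a-\bar a,b-\bar b\rangle\le0$.*

(d) *If $K_i$ is a cone, then $\langle r,s\rangle=\langle a,b\rangle+\|r\|^2$.*

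**Proof.** Part (a) is immediate. Since $a-r=\Pi_i(a-b)$, the characterization of the projection gives

$$\langle z-(a-r),\,b-r\rangle\ge0\quad\text{for all }z\in K_i.$$

Take $z=\bar a-\bar r$, and add the inequality obtained by exchanging the two pairs. This yields

$$\langle(a-\bar a)-(r-\bar r),\,(b-\bar b)-(r-\bar r)\rangle\le0,$$

which is (b). Part (c) follows from (a) and (b). For a cone, the choices $z=0$ and $z=2(a-r)$ give $\langle a-r,b-r\rangle=0$, which is (d). $\square$

## 3 Properties of Condition B

In this section, we identify the condition that limits all neutral merit functions, and we derive its consequences for Cartesian $P_0$-functions. Let $\rho_i(x):=\|(x_i,F_i(x))\|$ and

$$\mathcal B(c):=\{x\in\mathbb R^n\mid\text{for each }i,\ r_i(x)=0\ \text{ or }\ \rho_i(x)\le c\}.$$

For the NCP, $x\in\mathcal B(c)$ means that every pair $(x_i,F_i(x))$ of norm greater than $c$ is exactly complementary.

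**Condition B** The set $\mathcal B(c)$ is bounded for every $c\ge0$.

**Proposition 3.1** *Let $F$ be continuous. Then the following are equivalent.*

(a) *Some neutral merit function has bounded level sets.*

(b) *$F$ satisfies Condition B.*

(c) *There is a continuous nondecreasing $g:\mathbb R_+\to[1,\infty)$ such that $\sum_i g(\rho_i(x))^2\|r_i(x)\|^2$ has bounded level sets.*

*For the NCP, these statements hold if and only if $\Psi_\phi$ has bounded level sets for some continuous NCP-function $\phi$.*

**Proof.** (a) $\Rightarrow$ (b). Let $\Theta(x)=\theta(x,F(x))$ be as in (a), and fix one reference pair in each $N_i$. Given $x\in\mathcal B(c)$, replace each pair $(x_i,F_i(x))$ that lies in $N_i$ by the reference pair. The value of $\theta$ is unchanged, and the resulting point lies in a bounded set independent of $x$. Hence $\mathcal B(c)$ is contained in a level set of $\Theta$.

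(b) $\Rightarrow$ (c). The function $\rho:=\max_i\rho_i$ is continuous and has bounded level sets. Put $c_1=1$. By Condition B, we can choose recursively $c_{j+1}\ge c_j+1$ such that $\rho<c_{j+1}$ on $\mathcal B(c_j)$. The compact set

$$X_j:=\{x\mid c_{j+1}\le\rho(x)\le c_{j+2}\}$$

is disjoint from $\mathcal B(c_j)$. So the continuous function $\max_i\|r_i(x)\|(\rho_i(x)-c_j)_+$ is at least some $\delta_j>0$ on $X_j$. Thus each $x\in X_j$ has a block with $\rho_i(x)>c_j$ and $\|r_i(x)\|\ge\delta_j/c_{j+2}$.

Choose $g$ with $g(c_j)\ge jc_{j+2}/\delta_j$ for all $j$. The function in (c) is then at least $j^2$ on $X_j$ for every $j$, and therefore at least $j^2$ wherever $\rho(x)\ge c_{j+1}$. Its level sets are bounded.

(c) $\Rightarrow$ (a). The function in (c) is neutral.

For the last assertion, note that $g(\|(a,b)\|)\min\{a,b\}$ is a continuous NCP-function. $\square$

We now introduce problems in which some of the equations $r_i(x)=0$ are released. For $I\subseteq\{1,\dots,m\}$, define $h^I:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ by

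$$h^I_i(x,y):=\begin{cases}x_i+y_i,& i\in I,\\ \mu_i(x_i,y_i),& i\notin I,\end{cases}$$

and put

$$S(I,t):=\{x\mid h^I(x,F(x))=t\},\qquad E_I:=\{t\in\mathbb R^n\mid t_i=0\text{ for }i\notin I\}.$$

The solution set of (4) is $S(\emptyset,0)$. Since projections are nonexpansive,

$$\|h^I(x,y)-h^I(x,y')\|\le\|y-y'\|. \tag{6}$$

**Lemma 3.1** *Let $F$ be a continuous Cartesian $P_0$-function, and let $S(I,t)$ be nonempty and bounded. Then there are an open ball $\Omega$ and a number $\eta>0$ such that the following hold whenever $\|w-t\|<\eta$.*

(a) *If $z\in\mathbb R^n$ and $\delta>0$ satisfy $\delta\max_{x\in\overline\Omega}\|x-z\|<\eta$, then some $\bar x\in\Omega$ satisfies*

$$h^I\big(\bar x,\,F(\bar x)+\delta(\bar x-z)\big)=w.$$

(b) *$S(I,w)$ is nonempty.*

**Proof.** Take an open ball $\Omega\supseteq S(I,t)$, and define $\eta>0$ by

$$2\eta=\min_{x\in\partial\Omega}\|h^I(x,F(x))-t\|.$$

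(a) Let $G(x):=h^I(x,F(x)+\delta(x-z))$. If $G(x)=G(x')$, then Property 2.2(c), applied in every block, gives the hypothesis of (5). Hence $G$ is injective. By invariance of domain, $G(\Omega)$ is open.

Let $U$ be the open ball of radius $\eta$ about $t$. By (6), $G$ maps $S(I,t)$ into $U$ and maps $\partial\Omega$ outside $U$. Therefore $U\cap G(\Omega)=U\cap G(\overline\Omega)$, and this set is nonempty, open and closed in $U$. It follows that $U\subseteq G(\Omega)$.

(b) Take $z=0$ in (a), let $\delta\downarrow0$, and pass to a convergent subsequence in $\overline\Omega$. $\square$

The next lemma excludes certain ways of escaping to infinity. It is used both in the induction and in Sec. 4.

**Lemma 3.2** *Let $F$ be a continuous Cartesian $P_0$-function, let $t\in E_I$, and let $S(I,t)$ be nonempty and bounded. For a sequence $\{x^k\}$, write $r_i^k=r_i(x^k)$ and $s_i^k=s_i(x^k)$. Suppose that $s_i^k\to t_i$ for $i\in I$, and that each block $i\notin I$ is of one of the following types:*

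(i) *$r_i^k=0$ for all $k$;*

(ii) *$\{s_i^k\}$ is bounded and $\|x_i^k\|\to\infty$;*

(iii) *$\|s_i^k\|\to\infty$ and $\limsup_k\langle r_i^k,s_i^k\rangle/\|s_i^k\|\le0$.*

*Then $\{x^k\}$ is bounded.*

**Proof.** Assign one type to each block outside $I$. Take $\Omega$ and $\eta$ from Lemma 3.1, and let $\varepsilon=\eta/(2\sqrt m)$. For large $k$, define

$$w_i^k:=\begin{cases}s_i^k,& i\in I,\\ 0,& i\text{ of type (i) or (ii)},\\ \varepsilon s_i^k/\|s_i^k\|,& i\text{ of type (iii)}.\end{cases}$$

Then $\|w^k-t\|<\eta$ for large $k$. Choose $\delta_k>0$ with $\delta_k\max_{x\in\overline\Omega}\|x-x^k\|<\eta$. Lemma 3.1(a), with $z=x^k$, gives $\bar x^k\in\Omega$ such that

$$h^I(\bar x^k,\bar y^k)=w^k,\qquad\text{where }\ \bar y^k:=F(\bar x^k)+\delta_k(\bar x^k-x^k).$$

The sequences $\{\bar x^k\}$ and $\{\bar y^k\}$ are bounded. Hence $\bar s^k:=\bar x^k+\bar y^k$ satisfies $\|\bar s^k\|\le C$ for some constant $C$. Put

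$$\begin{aligned}D_i^k&:=\langle x_i^k-\bar x_i^k,\,F_i(x^k)-\bar y_i^k\rangle\\ &\ =\langle x_i^k-\bar x_i^k,\,F_i(x^k)-F_i(\bar x^k)\rangle+\delta_k\|x_i^k-\bar x_i^k\|^2.\end{aligned}$$

We show that $D_i^k\le0$ for every $i$ and all large $k$.

If $i\in I$, then $\bar s_i^k=s_i^k$. If $i$ is of type (i), then $\mu_i(\bar x_i^k,\bar y_i^k)=0=r_i^k$. In both cases $D_i^k\le0$ by Property 2.2(c).

If $i$ is of type (ii), then $s_i^k-\bar s_i^k$ is bounded and $\|x_i^k-\bar x_i^k\|\to\infty$. So $D_i^k\to-\infty$ by Property 2.2(a).

If $i$ is of type (iii), then Property 2.2(b) gives

$$\begin{aligned}
D_i^k&\le\langle r_i^k-w_i^k,\,s_i^k-\bar s_i^k\rangle-\|r_i^k-w_i^k\|^2\\
&\le\langle r_i^k,s_i^k\rangle-\varepsilon\|s_i^k\|+C\|r_i^k-w_i^k\|-\|r_i^k-w_i^k\|^2\\
&\le\langle r_i^k,s_i^k\rangle-\varepsilon\|s_i^k\|+C^2/4,
\end{aligned}$$

and the last expression tends to $-\infty$.

By (5), we conclude that $x^k=\bar x^k\in\Omega$ for all large $k$. $\square$

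**Proposition 3.2** *Let $F$ be a continuous Cartesian $P_0$-function satisfying Condition B, and suppose that (4) has a solution. Then $S(I,t)$ is nonempty and bounded for every $I$ and every $t\in E_I$.*

**Proof.** We use induction on $|I|$. Fix $I$, and assume the assertion for all proper subsets of $I$. This assumption is vacuous when $I=\emptyset$. We first claim that

$$x^k\in S(I,t^k),\quad t^k\in E_I,\quad t^k\to t\quad\Longrightarrow\quad\{x^k\}\text{ is bounded}. \tag{7}$$

Suppose not. After passing to a subsequence, $\|x^k\|\to\infty$, and for each $i\in I$ either $\{x_i^k\}$ is bounded or $\|x_i^k\|\to\infty$. Let $J$ be the set of $i\in I$ for which $\{x_i^k\}$ is bounded. There are two cases.

*Case 1: $J=I$.* For $i\in I$, both $x_i^k$ and $F_i(x^k)=t_i^k-x_i^k$ are bounded. For $i\notin I$, we have $r_i(x^k)=0$. Hence the whole sequence lies in one set $\mathcal B(c)$, contrary to Condition B.

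*Case 2: $J\ne I$.* Let $t'\in E_J$ agree with $t$ on the blocks in $J$. By the induction hypothesis, $S(J,t')$ is nonempty and bounded. For $i\in J$, we have $s_i(x^k)\to t_i'$. The blocks in $I\setminus J$ are of type (ii), and those outside $I$ are of type (i). Lemma 3.2, applied to $(J,t')$, shows that $\{x^k\}$ is bounded, a contradiction.

This proves (7). In particular, $S(I,t)$ is bounded for every $t\in E_I$.

It remains to show that $T:=\{t\in E_I\mid S(I,t)\ne\emptyset\}$ is all of $E_I$. The set $T$ is closed by (7) and continuity. It is open in $E_I$ by Lemma 3.1(b). It contains $h^I(x^*,F(x^*))$ for any solution $x^*$ of (4). Since $E_I$ is connected, $T=E_I$. $\square$

## 4 Bounded level sets

The merit function in Prop. 3.1(c) has to be designed for the given $F$. In this section, we show that for solvable Cartesian $P_0$ problems one fixed formula does as well as any such design.

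**Proposition 4.1** *Let $F$ be a continuous Cartesian $P_0$-function, and suppose that (4) has a solution. Then the following are equivalent.*

(a) *Some neutral merit function has bounded level sets.*

(b) *$F$ satisfies Condition B.*

(c) *Every sequence with $\|x^k\|\to\infty$ has a subsequence along which, for a fixed block $i$ and a fixed $\delta>0$,*

$$\|s_i(x^k)\|\to\infty\quad\text{and}\quad\langle r_i(x^k),s_i(x^k)\rangle\ge\delta\|s_i(x^k)\|.$$

(d) *The following merit function has bounded level sets:*

$$\Theta_*(x):=\sum_{i=1}^m\Big(\|r_i(x)\|^2+\big[\langle r_i(x),\,x_i+F_i(x)\rangle_+\big]^2\Big).$$

*If every $K_i$ is a cone, then $\langle r_i(x),x_i+F_i(x)\rangle$ may be replaced by $\langle x_i,F_i(x)\rangle$ in* (d).

**Proof.** (a) $\Rightarrow$ (b) is part of Prop. 3.1.

(b) $\Rightarrow$ (c). Pass to a subsequence along which each $s_i(x^k)$ either converges or tends to infinity in norm. Let $I$ be the set of convergent blocks, and let $t\in E_I$ have these limits as its blocks in $I$. By Prop. 3.2, $S(I,t)$ is nonempty and bounded. Since $\{x^k\}$ is unbounded, Lemma 3.2 shows that there is a block $i\notin I$ that is not of type (iii). For this block,

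$$\|s_i(x^k)\|\to\infty\quad\text{and}\quad\limsup_k\frac{\langle r_i(x^k),s_i(x^k)\rangle}{\|s_i(x^k)\|}>0.$$

A further subsequence gives (c).

(c) $\Rightarrow$ (d). By (c), $\Theta_*$ is unbounded along every unbounded sequence.

(d) $\Rightarrow$ (a). The function $\Theta_*$ is neutral.

For cones, Property 2.2(d) shows that $\Theta_*$ and its modification are bounded on the same sets. $\square$

We now return to the NCP and to the question raised in [2].

**Proposition 4.2** *Let $F$ be a continuous $P_0$-function, and suppose that the NCP (1) has a solution. Fix $p>1$, $\alpha>0$ and $\phi\in\{\phi_1,\phi_3,\phi_4\}$. Then the following are equivalent.*

(a) *$F$ satisfies Condition A.*

(b) *$\Psi_\phi$ has bounded level sets.*

(c) *$\Psi_\chi$ has bounded level sets for some continuous NCP-function $\chi$.*

(d) *Some neutral merit function has bounded level sets.*

(e) *$F$ satisfies Condition B.*

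*When these hold, $\Psi_\chi$ has bounded level sets for every NCP-function $\chi$ such that $|\chi(a^k,b^k)|\to\infty$ whenever*

$$a^k+b^k\to-\infty,\qquad\text{or}\qquad a^k+b^k\to+\infty\ \text{ and }\ \liminf_k\min\{a^k,b^k\}>0. \tag{8}$$

**Proof.** (a) $\Rightarrow$ (b) is [2, Prop. 4.1] and holds for any $F$. Indeed, by Property 2.1, the quantities $(-x)_+$, $(-F(x))_+$ and $(x_i)_+(F_i(x))_+$ are all bounded on a level set of $\Psi_\phi$.

The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are clear, and (d) $\Rightarrow$ (e) is part of Prop. 3.1.

Assume (e), and let $\|x^k\|\to\infty$. Take the subsequence, the index $i$ and the number $\delta$ given by Prop. 4.1(c). With $(a^k,b^k)=(x_i^k,F_i(x^k))$, we have

$$|a^k+b^k|\to\infty,\qquad\min\{a^k,b^k\}\,(a^k+b^k)\ge\delta\,|a^k+b^k|.$$

Along a further subsequence, $a^k+b^k$ has constant sign, and then (8) holds. This proves the last assertion.

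In the first alternative of (8), $\min\{a^k,b^k\}\to-\infty$. In the second, $a^k_+b^k_+\to\infty$. Hence there is no unbounded sequence along which $(-x^k)_+$, $(-F(x^k))_+$ and all the products $(x_i^k)_+(F_i(x^k))_+$ stay bounded. This is equivalent to Condition A, so (e) $\Rightarrow$ (a). $\square$

On solvable $P_0$ problems, then, strengthening the penalty in (3) adds no problem with bounded level sets. By (8), weakening it to $\phi_p(a,b)-\ln(1+a_+b_+)$ loses none.

If a merit function is differentiable and all its stationary points are solutions, then bounded level sets already imply solvability. For neutral merit functions of this kind, Condition A is therefore necessary for bounded level sets on every $P_0$ problem.

One may also try to weaken Condition A by minimizing only over $x\ge0$, as with the restricted NCP-functions of [15]. The functions (3) remain optimal in that setting.

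**Proposition 4.3** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n_+$, and suppose that (1) has a solution. Let $\theta$ be neutral on $\mathbb R^n_+\times\mathbb R^n$. If $\theta(x,F(x))$ has bounded level sets on $\mathbb R^n_+$, then so does $\Psi_\phi$ for each $\phi\in\{\phi_1,\phi_3,\phi_4\}$.*

**Proof.** Put $\tilde F(x):=F(x_+)$ for $x\in\mathbb R^n$. This mapping is continuous and gives the same solutions of (1).

To see that it is a $P_0$-function, let $x\ne x'$. If $x_+=x'_+$, then $\tilde F(x)=\tilde F(x')$, and any index with $x_i\ne x_i'$ will do. Otherwise, take the index supplied by the $P_0$-property for $x_+$ and $x_+'$. For this index, $x_i-x_i'$ has the same sign as $(x_i)_+-(x_i')_+$, as required.

Form the sets $\mathcal B(c)$ with $\tilde F$. The argument for (a) $\Rightarrow$ (b) in Prop. 3.1 shows that $\mathcal B(c)\cap\mathbb R^n_+$ is bounded. If $x\in\mathcal B(c)$ and $x_i<0$, then $r_i(x)\ne0$, so $\rho_i(x)\le c$. It follows that $x_i\ge-c$ for all $i$ and that $x_+\in\mathcal B(c)$. Hence $\mathcal B(c)$ is bounded, and Prop. 4.2 applies to $\tilde F$. $\square$

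## 5 Examples

We first show that the equivalent statements of Prop. 4.2 can fail for a well-behaved problem. We then show that solvability and the $P_0$-property are both needed.

**Example 5.1** Let $F(x)=(1+\arctan x_1-x_2,\ x_2)$. If $x_2\ne x_2'$, then $(x_2-x_2')(F_2(x)-F_2(x'))>0$. If $x_2=x_2'$ and $x_1\ne x_1'$, then the first index gives a positive product. So $F$ is a $P$-function. The NCP has the unique solution $0$ and the strictly feasible point $(1,1/2)$.

Along $x=(\tau,1+\arctan\tau)$ with $\tau\ge0$, the first pair is complementary and the second is bounded. Thus Condition B fails, and every neutral merit function has an unbounded level set.

**Example 5.2** Let $n=1$ and $F\equiv-1$. This is a $P_0$-function for which (1) has no solution, and Condition A fails along $x^k=k$. Nevertheless, the NCP-function $(1+|a|)\min\{a,b\}$ gives bounded level sets.

**Example 5.3** Let $\chi$ be any continuous NCP-function. For each integer $j\ge0$, there is $\varepsilon_j>0$ such that $|\chi|\le1$ on $[j,j+1]\times[0,\varepsilon_j]$. Choose a smooth positive function $F$ on $\mathbb R$ with $F\le\varepsilon_j$ on $[j,j+1]$ for every $j$. Then $\Psi_\chi\le1/2$ on $\mathbb R_+$.

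The only solution of (1) is $0$, and $\mathcal B(c)\subseteq[-c,c]$. By Prop. 3.1, another continuous NCP-function does give bounded level sets. Hence no continuous NCP-function is optimal for all solvable problems.

For polynomial mappings, the gap between Conditions A and B can be measured. For an integer $\nu\ge1$, let

$$\phi^{[\nu]}(a,b):=\phi_p(a,b)-\alpha a_+b_+(a+b)^{\nu-1},$$

so that $\phi^{[1]}=\phi_1$. This function is negative in the open positive quadrant and equals $\phi_p$ elsewhere, so it is an NCP-function. It is locally Lipschitz, and off $N$ it has continuous negative partial derivatives. Consequently $\psi=\frac12(\phi^{[\nu]})^2$ is continuously differentiable, with $\nabla_a\psi\cdot\nabla_b\psi>0$ off $N$. These are the properties on which the stationary point result [2, Prop. 3.4] rests. Moreover, $\chi=\phi^{[\nu]}$ satisfies

$$|\chi(a,b)|\le C\,b\,(1+a)^\nu\qquad(a\ge1,\ 0\le b\le1) \tag{9}$$

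for some constant $C$. The functions (3) satisfy (9) with $\nu=1$.

**Proposition 5.1** *For every integer $\ell\ge1$, there is a quadratic mapping $F$ on $\mathbb R^{2\ell+2}$ such that (1) is solvable and strictly feasible, and the following hold.*

(a) *If a continuous NCP-function $\chi$ satisfies (9) with $\nu\le2^\ell$, then $\Psi_\chi$ has an unbounded level set. In particular, Condition A fails.*

(b) *If $\nu>2^\ell$, then $\phi^{[\nu]}$ gives bounded level sets.*

**Proof.** Write $x=(v_0,\dots,v_\ell,u_0,\dots,u_\ell)$ and $F=(f_0,\dots,f_\ell,g_0,\dots,g_\ell)$. With $v_{\ell+1}:=v_0$, define

$$\begin{aligned}
f_0&=1-v_0u_0,\\
f_j&=u_{j-1}^2-u_j&&(1\le j\le\ell-1),\\
f_\ell&=u_{\ell-1}^2,\\
g_j&=1+v_j-v_{j+1}-u_j^2&&(0\le j\le\ell).
\end{aligned}$$

The origin is a solution. At $v_j=1$, $u_j=2^{-3^j}$, all variables and all components of $F$ are positive.

(a) For $\tau\ge1$, take $v_j=\tau$ and $u_j=\tau^{-2^j}$ for all $j$. The pairs $(u_j,g_j)$ lie in $[0,1]^2$. The pairs $(v_j,f_j)$ with $j<\ell$ equal $(\tau,0)$. The remaining pair is $(\tau,\tau^{-2^\ell})$, on which $\chi$ stays bounded by (9). So $\Psi_\chi$ is bounded on an unbounded curve.

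(b) Suppose that a level set contains a sequence whose norm tends to infinity. We omit its index. Since $\phi^{[\nu]}=\phi_p\ge-\min\{a,b\}$ outside the positive quadrant, all variables and all components of $F$ are bounded below along the sequence.

From $\sum_jg_j=\ell+1-\sum_ju_j^2$, we see that $u$ is bounded. The differences $v_j-v_{j+1}$ are bounded below and sum to zero, so they are bounded too. Hence $\tau:=v_0\to+\infty$, and $v_j=\tau+O(1)$ for every $j$.

For $v_j>0$ we have $|\phi^{[\nu]}(v_j,f_j)|\ge\alpha v_j^\nu(f_j)_+$. Thus $f_j\le C'\tau^{-\nu}$ for all $j$ and some constant $C'$. The case $j=0$ gives $u_0\ge(1-o(1))\tau^{-1}$. Since $\nu>2^\ell$, induction gives

$$u_j\ge u_{j-1}^2-C'\tau^{-\nu}\ge(1-o(1))\,\tau^{-2^j}\qquad(1\le j\le\ell-1).$$

Therefore

$$(1-o(1))\,\tau^{-2^\ell}\le u_{\ell-1}^2=f_\ell\le C'\tau^{-\nu},$$

which is impossible for large $\tau$. $\square$

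## 6 Final Remarks

We have shown that Condition B is the weakest assumption under which some continuous NCP-function gives bounded level sets, and that it coincides with Condition A for solvable problems with a continuous $P_0$-function. Within that class, the level set results of [1, 2] cannot be extended to a single further problem by any neutral merit function.

Some restriction such as neutrality is needed in this statement. If the solution set is bounded, compactness shows that $g(\|x\|)\sum_i\|r_i(x)\|^2$ has bounded level sets for a sufficiently fast growing $g$. Such a function is not neutral, because the size of an already complementary pair affects its value. By Prop. 4.2, every continuous $\theta$ for which $\theta(x,F(x))$ goes beyond Condition A on a solvable $P_0$ problem must depend on the complementary pairs in this way.

Our results concern only whether the level sets are bounded. They do not compare the sizes of these sets or the speed of algorithms, for which the choice of penalty may still matter.
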